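\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Dimension Reduction and Limits of Approximation for\\ A Linear-Gaussian Dual Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a discounted dual control problem can be solved in polynomial time. The plant is a static linear regression with a Gaussian prior and one noisy output. The input is unconstrained, and the cost is its weighted squared distance to an affine function of the unknown parameter. We show that, up to a relative error $\epsilon$, the problem reduces to one whose dimension is polynomial in $1/\epsilon$ and in the effective horizon, logarithmic in a condition number, and independent of the number $n$ of parameters. When the discount factor and $\epsilon$ are both fixed, a policy within a factor $1+\epsilon$ of optimal can be computed in polynomial time. We then show that both restrictions are needed. If the effective horizon may be as large as $n$, approximating the optimal cost is NP-hard at some fixed accuracy and PSPACE-complete at accuracy $n^{-c}$, for every $c>0$. For every fixed rational discount factor, no algorithm is polynomial in the input length and $1/\epsilon$ unless FPT equals W[1], and the problem is PSPACE-complete at accuracy $2^{-n}$. The lower bounds rest on a sum-of-squares identity that turns optimal probing into the selection of orthogonal eigenvectors of a nonsymmetric matrix.
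\end{abstract}

\section{Introduction}
\label{sec:intro}

In dual control, every input is both a control action and an experiment~\cite{Fel}. One of the simplest plants with this property is the regression
\begin{equation}
y_k=u_k'\theta+e_k,
\label{eq:io}
\end{equation}
where prime denotes transposition, the parameter $\theta\in\Re^n$ has a Gaussian prior, and $e_k$ is Gaussian noise. A controller that knew $\theta$ would apply the input $K\theta+b$. A controller that does not know $\theta$ chooses $u_k\in\Re^n$ from past observations so as to minimize
\begin{equation}
E\left\{\sum_{k=0}^\infty\alpha^k(u_k-K\theta-b)'R(u_k-K\theta-b)\right\},
\label{eq:loss}
\end{equation}
where $R$ is positive definite and $\alpha\in(0,1)$. Our aim is to determine when this minimum can be approximated efficiently.

Control of an unknown regression goes back at least to Prescott~\cite{Pre}, and its discounted theory to Easley, Kiefer, and Nyarko~\cite{EK,KN}. Numerical methods include gridding~\cite{Wie}, rollout~\cite{HLS}, and convex approximation~\cite{LB}; see~\cite{WJH} for a recent analysis of the scalar Bellman recursion. Our starting point is the work of Wang, Li, and Hjalmarsson~\cite{WLH}. They replace the Gaussian innovation by a countable one and prove, for a class of costs modeled on Eq.~\eqref{eq:loss}, that value iteration (VI) and policy iteration converge in a weighted sup-norm. Each iteration, however, acts on a function of $n+n(n+1)/2$ variables, so convergence does not bound the work required.

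Published complexity results do not settle the matter. Partially observed Markov decision problems are PSPACE-hard~\cite{PT}, and sensor selection for Kalman filtering and LQG control is hard to approximate~\cite{YWRS,TCPJ}. Those reductions encode a combinatorial problem in a transition table or in a finite list of sensors. The present problem has no plant dynamics and no input constraints, its stage cost is strictly convex in the input, and its posterior is known in closed form. It is a static relative of quadratic control from bilinear observations, for which certainty equivalence is known to be suboptimal~\cite{SCJFD}. On the algorithmic side, sparse sampling~\cite{KMN} removes the dependence on the size of the state space at a fixed discount factor, but it enumerates the actions.

The first difficulty is therefore to optimize over an $n$-dimensional input. We show that $K$ can be replaced by a matrix of low rank, and the prior covariance by one with few distinct eigenvalues. The inputs can then be confined to a small invariant subspace. This is a closed-loop counterpart of goal-oriented reduction for static Gaussian inference~\cite{SCWTM}. After the innovations are quantized, the cost depends on the inputs through a bounded number of quadratic polynomials, and methods of real algebraic geometry apply~\cite{Bar,GP}.

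The second difficulty is to force discrete choices on an unconstrained controller. Here the key is the identity
\begin{equation}
1+t\|Af\|^2-\frac{t}{1+t}\|f+Af\|^2=\frac{\|f-tAf\|^2}{1+t},
\label{eq:sos}
\end{equation}
valid for every square matrix $A$, unit vector $f$, and $t\ge0$. For a suitable cost, the second and third terms on the left are the price and the benefit of probing the direction $f$ with energy $t$. A probe thus saves at most one unit, and it saves that much only along an eigenvector of $A$. Several probes save one unit each only if these eigenvectors are orthogonal. Since $A$ need not be symmetric, we may prescribe which pairs of them are orthogonal.

Let $H=1/(1-\alpha)$ be the effective horizon and $\epsilon$ the relative accuracy. Our contributions are as follows.
\begin{itemize}
\item For the Gaussian model, we reduce the problem to one of dimension $(H/\epsilon)^{O(1)}\log\chi$, where $\chi$ is the condition number of the prior relative to $R$. For fixed $\alpha$ and $\epsilon$, we compute a policy within a factor $1+\epsilon$ of optimal in polynomial time, for arbitrary rational data. If $\chi$ is polynomially bounded in $n$, the degree of the polynomial does not depend on $\alpha$ or $\epsilon$.

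\item We prove that there is a constant $\epsilon_0>0$ for which approximation is NP-hard, even when $H\le n$ and $\chi\le40$. Thus, unless $\mathrm P=\mathrm{NP}$, no approximation scheme is polynomial in the dimension and the horizon together.

\item We prove that approximation is PSPACE-complete for $H\le n$ and $\epsilon=n^{-c}$, and for every fixed rational $\alpha$ and $\epsilon=2^{-n}$. For fixed $\alpha$, a running time polynomial in the input length and $1/\epsilon$ is impossible unless $\mathrm{FPT}=\mathrm W[1]$. Unless $\mathrm{PSPACE}=\mathrm{MA}$, policies within a factor $1+n^{-c}$ of optimal for the Gaussian model cannot always be represented by circuits of polynomial size.
\end{itemize}
The hardness of approximating the cost also holds for symmetric finite innovations without an atom at zero, including the two-point surrogate of~\cite{WLH}. In the hard instances, some input coordinates enter the cost but do not affect the output.

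Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:id} develops the identity~\eqref{eq:sos}. Sections~\ref{sec:np} and~\ref{sec:pspace} prove hardness at fixed and at high accuracy, and Section~\ref{sec:con} concludes. Appendix~\ref{app:known} states the results taken from the literature, and the other appendices contain the longer proofs.

\section{Problem Formulation}
\label{sec:form}

We first describe the belief-state model, following~\cite{WLH}, and then define the computational task. Throughout, $\|\cdot\|$ is the Euclidean or the induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_R^2=u'Ru$.

\subsection{Belief State and Cost}

By shifting and scaling $\theta$, we take the prior mean to be zero and the noise variance to be one. The prior covariance $P_0$ is positive semidefinite. Starting from $m_0=0$, the posterior mean and covariance evolve as
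\begin{equation}
m_{k+1}=m_k+z_kw_k,\qquad P_{k+1}=P_k-z_kz_k',\qquad
z_k=\frac{P_ku_k}{\sqrt{1+u_k'P_ku_k}},
\label{eq:dyn}
\end{equation}
where $w_k$ is the standardized innovation. Note that $z_k$ depends only on $u_0,\dots,u_k$. At the belief state $x=(m,P)$, the expected loss is
\begin{equation}
g(x,u)=\|u-Km-b\|_R^2+\tr(K'RKP).
\label{eq:g}
\end{equation}
We treat the Gaussian model and its finite surrogates together.

\begin{assumption}
\label{ass:w}
The innovations $w_k$ are independent with a fixed common law. This law is either standard Gaussian, or symmetric with unit variance and supported on finitely many nonzero points, with algebraic values and probabilities.
\end{assumption}

This assumption is in force throughout. Constants in $O(\cdot)$ depend at most on the law of $w_k$, unless stated otherwise.

A policy $\pi$ selects $u_k$ as a Borel function of $w_0,\dots,w_{k-1}$ and an independent random seed. In the Gaussian model this is the same as using the past observations. We write
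$$J_\pi=E\left\{\sum_{k=0}^\infty\alpha^kg(x_k,u_k)\right\},\qquad J^*=\inf_\pi J_\pi .$$
Feedback policies on the belief state yield the same infimum~\cite[Chapter~9]{BS}.

Let $\gamma=\tr(K'RKP_0)$. We will often use the bounds
\begin{equation}
\gamma\le J^*\le H\gamma,\qquad \sum_{j}\|Kz_j\|_R^2\le\gamma,\qquad E\{\|m_k\|^2\}\le\tr(P_0).
\label{eq:basic}
\end{equation}
The first holds because the initial stage costs at least $\gamma$, while the certainty equivalent input $Km_k+b$ costs at most $\gamma$ per stage. The other two follow from $\sum_jz_jz_j'\preceq P_0$; the last is a form of the weight preservation property of~\cite{WLH}. We assume $\gamma>0$, since otherwise $J^*=0$.

\subsection{The Computational Problem}

An \emph{instance} consists of rational data $(K,b,R,P_0,\alpha)$ of total bit length $L$. Its \emph{condition number} $\chi$ is the ratio of the largest to the smallest nonzero eigenvalue of $R^{-1}P_0$, or $4$ if that ratio is smaller. An \emph{$\epsilon$-approximation} is a rational number $\hat J$ with $|\hat J-J^*|\le\epsilon J^*$.

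Each of our reductions produces an instance and a threshold such that comparing any $\epsilon$-approximation with the threshold decides the original question. We call the task PSPACE-complete if it is PSPACE-hard in this sense and can be carried out in polynomial space. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Accuracy & $\alpha$ fixed & $H\le n$\\ \hline
$\epsilon$ fixed & polynomial time & NP-hard for $\epsilon\le\epsilon_0$\\
$\epsilon=n^{-c}$ & not polynomial unless $\mathrm{FPT}=\mathrm W[1]$ & PSPACE-complete\\
$\epsilon=2^{-n}$ & PSPACE-complete & PSPACE-complete
\end{tabular}
\caption{Complexity of $\epsilon$-approximation under Assumption~\ref{ass:w}, for any $c>0$.}
\label{tab}
\end{table}

\section{Dimension Reduction and Approximation Algorithms}
\label{sec:alg}

This section proves the positive results. It is enough to reach an error $O(\epsilon)J^*$ for small $\epsilon$, since $\epsilon$ can then be divided by a constant. We take $1/\epsilon$ to be an integer and set
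$$T=\lceil H\ln(3H/\epsilon)\rceil,\qquad \eta=\epsilon/T^2,\qquad H_T=\sum_{k<T}\alpha^k .$$

\subsection{Truncation and Stability}
\label{sec:stab}

By Eqs.~\eqref{eq:dyn} and~\eqref{eq:g}, the first $T$ stages cost $H_T\gamma+F(\pi)$, where
$$F(\pi)=E\left\{\sum_{k<T}\alpha^k\Big(\Big\|u_k-b-\sum_{j<k}Kz_jw_j\Big\|_R^2-\sum_{j<k}\|Kz_j\|_R^2\Big)\right\}.$$
Let $F^*=\inf_\pi F(\pi)$, so that $-H\gamma\le F^*\le0$. Using certainty equivalence from time $T$ onward costs at most $\alpha^TH\gamma\le\epsilon\gamma$. Hence
\begin{equation}
H_T\gamma+F^*\le J^*\le H_T\gamma+F^*+\epsilon\gamma .
\label{eq:trunc}
\end{equation}
The next lemma shows that $F$ is stable, with a constant that involves neither $n$ nor $\chi$. Its proof is in Appendix~\ref{app:supp}.

\begin{lemma}[Stability]
\label{lem:stab}
Let $\tilde F$, $\tilde z_j$, and $\tilde\gamma$ be defined by the same formulas with $\tilde K$, $\tilde P_0$, $\tilde w_k$ in place of $K$, $P_0$, $w_k$, where the pairs $(w_k,\tilde w_k)$ are independent and identically distributed and $\tilde\gamma\le2\gamma$. Suppose that, for some $\delta\le1/T$ and all input sequences,
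$$E\{(w_j-\tilde w_j)^2\}\le\delta^2,\qquad \|Kz_j-\tilde K\tilde z_j\|_R\le\delta\sqrt\gamma,\qquad j<T.$$
Then $|F(\pi)-\tilde F(\pi)|\le23T^2\delta\gamma$ for every policy $\pi$, possibly using both innovation sequences, with $\min\{F(\pi),\tilde F(\pi)\}\le\gamma$. Moreover, $|F^*-\tilde F^*|\le23T^2\delta\gamma$.
\end{lemma}

As a first application, we quantize the innovations. Write $w=Q(\omega)$, with $Q$ the quantile function and $\omega$ uniform on $(0,1)$. Clip $Q$ at $\pm1/\eta$, and split $(0,1)$ into $q=\eta^{-4}$ equal intervals. On each interval, let $\tilde w$ be a rational number within $\eta$ of a value taken there by the clipped function. Clipping causes a mean square error of at most $\eta^2E\{w^4\}$. The oscillations over the intervals sum to at most $2/\eta$, so their mean square is at most $4\eta^{-2}/q=4\eta^2$. By Lemma~\ref{lem:stab}, replacing $w$ by $\tilde w$ changes $F^*$ by $O(\epsilon)\gamma$.

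In the quantized problem, randomization does not help, as is seen by conditioning on the seed. A policy is thus a \emph{table} that assigns an input to each of the at most $q^T$ quantized histories of length less than $T$.

\subsection{Dimension Reduction}

\begin{proposition}[Dimension Reduction]
\label{prop:kernel}
Let the innovations be Gaussian. In time polynomial in $L$, $H$, and $1/\epsilon$, one can compute a number $c_0$ and an instance of dimension $O(T^6\epsilon^{-3}\log\chi)$, with the same discount factor, whose optimal cost $\tilde J^*$ satisfies
$$|J^*-c_0-\tilde J^*|\le\epsilon J^*.$$
\end{proposition}

\begin{proof}
A change of variables $u=W\hat u$, $\hat\theta=W'\theta$ turns $R$ and $P_0$ into $W'RW$ and $W'P_0W$. We split off the null space of $P_0$ and its $R$-orthogonal complement exactly, and diagonalize both forms to polynomially many bits. We then round the nonzero variances up to a geometric grid. In the new variables,
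$$I\preceq R\preceq(1+\eta)I,\qquad P_0\preceq\tilde P_0\preceq(1+\eta)P_0,$$
where $\tilde P_0$ is rational and diagonal with $O(\eta^{-1}\log\chi)$ distinct entries. Replacing $R$ by $I$ changes the cost of every policy by a factor of at most $1+\eta$, so we assume $R=I$.

We next compare the two priors along a fixed input sequence. With $U=(u_0,\dots,u_{k-1})$, the least squares characterization of the posterior variance gives
$$v'P_kv=\min_{c\in\Re^k}\big[(v-Uc)'P_0(v-Uc)+\|c\|^2\big],\qquad v\in\Re^n.$$
Hence $P_k\preceq\tilde P_k\preceq(1+\eta)P_k$, and we may write $\tilde P_k=P_k^{1/2}(I+Z)P_k^{1/2}$ with $0\preceq Z\preceq\eta I$. With $\phi=P_k^{1/2}u_k$, Eq.~\eqref{eq:dyn} gives
$$\tilde z_k-z_k=P_k^{1/2}\big(t(I+Z)-I\big)\frac{\phi}{\sqrt{1+\|\phi\|^2}}$$
for some $t\in[(1+\eta)^{-1/2},1]$. The middle factor has norm at most $\eta$, and $\|KP_k^{1/2}\|\le\sqrt\gamma$. Therefore $\|K(\tilde z_k-z_k)\|\le\eta\sqrt\gamma$.

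Since $\|K\tilde P_0^{1/2}\|_F^2\le2\gamma$, at most $8/\eta^2$ singular values of $K\tilde P_0^{1/2}$ exceed $\eta\sqrt\gamma/2$. We can thus compute a rational orthogonal projection $\Pi$ of rank $O(\eta^{-2})$ with $\|(I-\Pi)K\tilde P_0^{1/2}\|\le\eta\sqrt\gamma$. Set $\tilde K=\Pi K$. Then $\tilde\gamma\le2\gamma$, and $\tilde z_k\tilde z_k'\preceq\tilde P_0$ yields $\|Kz_k-\tilde K\tilde z_k\|\le2\eta\sqrt\gamma$. By Lemma~\ref{lem:stab} and Eq.~\eqref{eq:trunc}, the instance with data $\tilde K,\tilde P_0$ satisfies
$$|J^*-H_T(\gamma-\tilde\gamma)-\tilde J^*|=O(\epsilon)\gamma .$$

Finally, let $Y$ be the smallest $\tilde P_0$-invariant subspace that contains $b$ and the ranges of $\tilde K$ and $\tilde K'$. It is spanned by the projections of $O(\eta^{-2})$ vectors onto the eigenspaces of $\tilde P_0$, so $\dim Y=O(\eta^{-3}\log\chi)$. Under the prior $\tilde P_0$, the components $\theta_Y$ and $\theta_\perp$ of $\theta$ in $Y$ and $Y^\perp$ are independent. The target $\tilde K\theta+b$ lies in $Y$ and depends only on $\theta_Y$.

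A controller confined to $Y$ can now imitate any policy by garbling its observations, in the sense of Blackwell~\cite{Bla}. It draws a private copy $\bar\theta_\perp$ of $\theta_\perp$. When the policy asks for $u$, it applies $u_Y$ and adds $u_\perp'\bar\theta_\perp$ to the observation. The joint law of $\theta_Y$ and the requested inputs is unchanged, and the loss at that stage drops by $\|u_\perp\|^2$. Thus confining the inputs to $Y$ changes neither $\tilde J^*$ nor $\tilde F^*$. In a rational basis of $Y$, the confined problem is the required instance.
\end{proof}

\subsection{Approximation Algorithms}

\begin{proposition}[Approximation Scheme]
\label{prop:ptas}
There are a function $\varphi$ and an absolute constant $c$ such that an $\epsilon$-approximation, and a policy with $J_\pi\le(1+\epsilon)J^*$, can be computed in time $(n+1)^{\varphi(H,\epsilon)}L^c$. For Gaussian innovations they can also be computed in time
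$$(\log_2\chi)^{\varphi(H,\epsilon)}L^c .$$
The policy reads its first $T$ inputs from a table of algebraic vectors, whose number depends only on $H$ and $\epsilon$, and then uses certainty equivalence.
\end{proposition}

\begin{proof}
Consider one path through the table, with inputs $U=(u_0,\dots,u_{T-1})$. There is a unique lower triangular matrix $\Psi$ with positive diagonal such that
\begin{equation}
\Psi(I+U'P_0U)\Psi'=I,
\label{eq:chol}
\end{equation}
and we have $z_k=\sum_{j\le k}\Psi_{kj}P_0u_j$. Indeed, in the Gaussian model with these inputs held fixed, $\sum_j\Psi_{kj}y_j$ is the $k$th standardized innovation, and $z_k$ is its covariance with $\theta$.

We treat the entries of $\Psi$, for every path, as additional unknowns and write the diagonal entries as squares. The quantized cost $\tilde F$ and the equations~\eqref{eq:chol} are then polynomials of bounded degree in these unknowns and in the quantities
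$$u'P_0\bar u,\qquad u'P_0K'RKP_0\bar u,\qquad (u-b)'RKP_0\bar u,\qquad \|u-b\|_R^2,$$
where $u$ and $\bar u$ range over the table entries. These quantities have degree at most two in the entries, and their number depends only on $H$ and $\epsilon$.

For rational $t$, write $\tilde F\le t$ as an equation with a squared slack variable, and sum the squares of all the equations. By Prop.~\ref{prop:gp}, we can find a solution or show that none exists within the first time bound. Bisection over $t\in[-H\gamma,0]$ gives a table within $\epsilon\gamma$ of optimal. By Lemma~\ref{lem:stab} and Eq.~\eqref{eq:trunc}, this table followed by certainty equivalence costs $J^*+O(\epsilon)\gamma$, and the bisection locates $J^*$ to the same accuracy.

For Gaussian innovations, we apply this procedure to the instance of Prop.~\ref{prop:kernel}. A second use of Lemma~\ref{lem:stab} shows that the resulting table, driven by the innovations of the original instance, has an excess cost $O(\epsilon)J^*$ there.
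\end{proof}

The following bound is the upper half of our completeness results. It is proved in Appendix~\ref{app:supp} by rounding the table entries to a grid and searching the tree depth first.

\begin{proposition}
\label{prop:space}
An $\epsilon$-approximation can be computed in space polynomial in $L$, $H$, and $\log(1/\epsilon)$.
\end{proposition}

\section{Probing as Selection of Orthogonal Eigenvectors}
\label{sec:id}

We now introduce the family of instances used in all our lower bounds, and express their cost through the identity~\eqref{eq:sos}.

\subsection{A Family of Instances}
\label{sec:family}

Let $C$ be a symmetric $d$ by $d$ matrix with zero diagonal and $\|C\|\le1/2$. Let $\Lambda$ be diagonal with entries $\lambda_j\in[1,2]$. Define
$$V=(I+C)^{1/2},\qquad A=V\Lambda V^{-1},\qquad R_A=A'A,\qquad G_A=(I+A)'(I+A).$$
The columns $v_j$ of $V$ are unit eigenvectors of $A$, and $v_i'v_j=C_{ij}$ for $i\ne j$. Since $\|V\|\|V^{-1}\|\le\sqrt3$, we have $\frac13I\preceq R_A\preceq12I$ and $I\preceq G_A\preceq27I$.

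We consider the dynamics~\eqref{eq:dyn} in dimension $d$, with $P_0=I$ and stage cost
\begin{equation}
\|u-\kappa(\beta+Bm)\|_{R_A}^2+\frac{1-\alpha}{\alpha}\tr(G_AP),
\label{eq:red}
\end{equation}
where $\beta\in\{0,1\}^d$, $B$ is an integer matrix with $\|B\|\le4$, and $\kappa\ge0$ is rational with $\kappa^2\le(1-\alpha)/400$. Certainty equivalence shows that
\begin{equation}
J^*\le27d/\alpha .
\label{eq:size}
\end{equation}

This problem is equivalent to an instance of Section~\ref{sec:form} with $n=2d$, namely
$$K=\begin{pmatrix}\kappa B&0\\ I&0\end{pmatrix},\quad
b=\begin{pmatrix}\kappa\beta\\0\end{pmatrix},\quad
P_0=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad
R=\begin{pmatrix}R_A&0\\0&R_2\end{pmatrix},$$
where $R_2=\frac{1-\alpha}{\alpha}G_A-\kappa^2B'R_AB\succeq\frac{1-\alpha}2I$. The second block of the input does not affect the output, so it is best set equal to the posterior mean of the first block of $\theta$. Then Eq.~\eqref{eq:g} becomes Eq.~\eqref{eq:red}.

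Only the weight $R$ may be irrational. In our constructions it can be rounded in polynomial time to a rational block diagonal matrix between $(1-2^{-p})R$ and $(1+2^{-p})R$, for any polynomial number $p$ of bits. This changes every $J_\pi$ by a relative amount of at most $2^{-p}$, and we ignore it from now on. The instances have $\chi\le40$.\footnote{If the bound on $\chi$ is dropped, the prior may be taken positive definite; see the end of Appendix~\ref{app:supp}.} We can also \emph{pad} an instance to any larger dimension without changing $J^*$, by adding coordinates with zero prior variance, zero target, and unit weight.

\subsection{The Cost as a Sum of Squares}

Let $X_k=\sum_{j<k}u_ju_j'$, so that $P_k=(I+X_k)^{-1}$. Define the \emph{defect} $D_k$ and the constant $J_\circ$ by
\begin{equation}
D_k=k+\tr(R_AX_k)+\tr\big(G_A(P_k-I)\big),\qquad J_\circ=\tr(G_A)/\alpha-H .
\label{eq:defect}
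\end{equation}

\begin{proposition}[Defect Identity]
\label{prop:id}
For the stage cost~\eqref{eq:red}, the following hold.
\begin{itemize}
\item[(a)] Every policy with finite cost satisfies
\begin{align*}
J_\pi=J_\circ+E\Big\{\sum_{k=0}^\infty\alpha^k\Big(&(1-\alpha)D_{k+1}-2\kappa u_k'R_A(\beta+Bm_k)\\
&+\kappa^2\|\beta+Bm_k\|_{R_A}^2\Big)\Big\}.
\end{align*}
\item[(b)] For $k\le d$, write $X_k=\sum_{i=1}^kt_if_if_i'$ with $t_i\ge0$ and orthonormal $f_i$. Then
$$D_k=\sum_{i=1}^k\frac{\|f_i-t_iAf_i\|^2}{1+t_i}.$$
For $k>d$, we have $D_k\ge k-d$.
\item[(c)] Suppose that $v_{j_0},\dots,v_{j_{r-1}}$ are orthogonal, that $u_k=\pm v_{j_k}/\sqrt{\lambda_{j_k}}$ for $k<r$, and that $u_k=0$ afterwards. Then $D_k=0$ for $k\le r$, and
$$(1-\alpha)\sum_{k=0}^\infty\alpha^kD_{k+1}=H\alpha^r .$$
\end{itemize}
\end{proposition}

\begin{proof}
(a) Finite cost and Eq.~\eqref{eq:basic} imply $E\{\sum_k\alpha^k\|u_k\|^2\}<\infty$, so we may expand the square in Eq.~\eqref{eq:red}. Exchanging the order of summation gives
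$$\sum_k\alpha^k\|u_k\|_{R_A}^2=(1-\alpha)\sum_k\alpha^k\tr(R_AX_{k+1}).$$
Since $P_0=I$, we also have
$$\frac{1-\alpha}{\alpha}\sum_k\alpha^k\tr(G_AP_k)=\frac{\tr(G_A)}{\alpha}+(1-\alpha)\sum_k\alpha^k\tr\big(G_A(P_{k+1}-I)\big).$$
We add these two equations and use $(1-\alpha)\sum_k\alpha^k(k+1)=H$.

(b) We have $P_k-I=-\sum_i\frac{t_i}{1+t_i}f_if_i'$, so $D_k$ is the sum over $i$ of the left side of Eq.~\eqref{eq:sos}. Both sides of that equation expand to $(1-2tf'Af+t^2\|Af\|^2)/(1+t)$. For $k>d$, the same calculation with $d$ eigenvectors shows that $D_k-(k-d)\ge0$.

(c) For $k\le r$, each term in part (b) has $Af_i=f_i/t_i$ and vanishes. For $k>r$, we have $D_k=k-r$, and summation gives the result.
\end{proof}

\begin{example}
Let $C$ be a small multiple of the adjacency matrix of a graph, and let the $\lambda_j$ be distinct. The vectors $v_j$ form an orthonormal representation of the graph in the sense of Lov\'asz~\cite{Lov}. By parts (b) and (c), some input sequence has $D_k=0$ exactly when the graph has an independent set of size $k$.
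\end{example}

We also need a quantitative form of this observation. It is proved in Appendix~\ref{app:supp}.

\begin{lemma}[Near Eigenvectors]
\label{lem:eig}
Suppose that distinct entries of $\Lambda$ differ by at least $\Delta\in(0,1]$. Let $\|f\|=1$, $t\ge0$, and $\delta=\|f-tAf\|/\sqrt{1+t}$. Then $f$ is within distance $20\delta/\Delta$ of the eigenspace of some eigenvalue $\lambda$ of $A$. If $\delta\le1$, this $\lambda$ can be chosen with $|t-1/\lambda|\le5\delta$.
\end{lemma}

\section{Hardness at a Fixed Accuracy}
\label{sec:np}

This section shows that the dependence on $H$ in Prop.~\ref{prop:ptas} cannot be made polynomial unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}[Hardness at a Fixed Accuracy]
\label{prop:np}
There is an absolute constant $\epsilon_0>0$ such that computing an $\epsilon_0$-approximation is NP-hard, even for instances with $H\le n$ and $\chi\le40$.
\end{proposition}

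Let us explain the idea first. A constant gap requires a constant $\Delta$ in Lemma~\ref{lem:eig}, so $A$ may have only boundedly many distinct eigenvalues. Its eigenspaces are then large, and the controller is free to mix the vertices of the graph within each of them. We prevent mixing by attaching a different irreducible representation of $SL_3(\mathbb Z)$ to each vertex. Orthogonality constraints force the probed subspace to be almost invariant under this group. Kazhdan's property~(T) then forces it to be close to a sum of whole vertex spaces. This use of a spectral gap on matrices comes from the theory of dimension expanders and quantum expanders~\cite{LZ,Har}.

\subsection{Construction}

Let a $5$-regular graph with $N$ vertices be given, with $N$ large. Assign distinct primes $p_v\in[N^2,2N^2]$ to the vertices. Let $\mathcal H_v$ be the space of real functions with zero sum on the projective plane over $\mathbb F_{p_v}$. It has dimension $h_v=p_v^2+p_v$. With $h=\sum_vh_v$, we have $h_v\ge h/(4N)$. Choose explicit orthonormal bases, and identify $\bigoplus_v\mathcal H_v$ with $\Re^h$.

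The group $SL_3(\mathbb Z)$ permutes the points of each plane, and so acts orthogonally on $\Re^h$, preserving each $\mathcal H_v$. Let $U_2,\dots,U_7$ be the matrices of its six elementary generators. Let $M$ be the $h$ by $h$ matrix whose $(v,\bar v)$ block is the $h_v$ by $h_{\bar v}$ rectangular identity if $v$ and $\bar v$ are adjacent, and zero otherwise. Then $\|M\|\le5$.

We take $d=24h$ and split the coordinates into $24$ blocks of size $h$. A block is labeled $(i,c)$, with a copy $i\in\{0,\dots,7\}$ and a color $c\in\{1,2,3\}$. Define a symmetric matrix $\bar C$ by setting, for all colors $c\ne\bar c$,
\begin{align*}
\bar C_{(i,c),(i,\bar c)}&=I\quad(0\le i\le7), & \bar C_{(0,c),(j,\bar c)}&=I\quad(1\le j\le7),\\
\bar C_{(1,c),(j,\bar c)}&=U_j\quad(2\le j\le7), & \bar C_{(0,c),(1,c)}&=M.
\end{align*}
Blocks not determined by these equations and symmetry are zero. The norms of the blocks in a block row sum to at most $21$, so $C=\bar C/42$ has norm at most $1/2$. We let $\Lambda$ take the values $1+\frac1{24},\dots,1+\frac{24}{24}$ on the $24$ blocks, and we set $\kappa=0$.

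\begin{lemma}[Small Defect Gives a Coloring]
\label{lem:color}
Let $\delta\in(0,1)$. Suppose that some input sequence has $D_k\le\delta h$ for some $k$ with $8h(1-\delta)\le k\le8h$. Then the graph has a $3$-coloring with $O(\sqrt\delta N)$ monochromatic edges, with an absolute implied constant.
\end{lemma}

The proof is given in Appendix~\ref{app:color}.

\subsection{Proof of Prop.~\ref{prop:np}}

We reduce from the coloring problem of Prop.~\ref{prop:cx}(a). By Lemma~\ref{lem:color}, there is an absolute constant $\delta_0\in(0,1)$ such that, for the negative instances of that problem, every input sequence has $D_k>\delta_0h$ whenever $8h(1-\delta_0)\le k\le8h$. Let $\ell=\lceil4/\delta_0\rceil$ and $H=8h/\ell$. Then $H\le n$, and $\alpha\ge1/2$ for large $N$.

Suppose the graph has a proper $3$-coloring. In each block $(i,c)$, select the coordinates of those $\mathcal H_v$ for which $v$ has color $c$. This selects $8h$ coordinates. The matrix $C$ vanishes on every pair of them, because $I$ and $U_j$ preserve each $\mathcal H_v$ and $M$ joins only vertices of different colors. The corresponding columns of $V$ are therefore orthogonal, and Prop.~\ref{prop:id}(a),(c) gives
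$$J^*\le J_\circ+8\alpha^{8h}h/\ell .$$

For a negative instance, at least $8h\delta_0$ indices $k\le8h$ have $D_k>\delta_0h$, and all other defects are nonnegative. Hence
$$J^*\ge J_\circ+(1-\alpha)\alpha^{8h}\cdot8h\delta_0\cdot\delta_0h=J_\circ+\alpha^{8h}\ell\delta_0^2h\ge J_\circ+16\alpha^{8h}h/\ell .$$
Since $\alpha^{8h}\ge e^{-2\ell}$, the two bounds differ by a positive constant times $h$. By Eq.~\eqref{eq:size}, $J^*=O(h)$. An $\epsilon_0$-approximation with a small enough constant $\epsilon_0$ thus separates the two cases. The construction takes polynomial time, since $h=O(N^5)$. \qed

\section{Hardness at High Accuracy}
\label{sec:pspace}

The instances of Section~\ref{sec:np} have $\kappa=0$, so their probing can be planned in advance. We now take $\kappa$ small and positive. The defect still dictates which probes are admissible, but the best choice among them depends on what earlier probes have revealed.

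\subsection{A Selection Game}

A \emph{selection game} has options $1,\dots,d$, a graph of conflicts between options, a vector $\beta\in\{0,1\}^d$, and a matrix $B$. The entries of $B$ lie in $\{0,\pm1\}$, with at most four nonzero entries in each row and column, so $\|B\|\le4$. A player picks distinct, pairwise nonconflicting options $j_0,j_1,\dots$, and may stop at any time. On picking $j_k$, the player collects
$$\alpha^k\Big|\beta_{j_k}+\sum_{l<k}B_{j_kj_l}\xi_l\Big|$$
and then observes an independent outcome $\xi_k$, distributed as $w/\sqrt2$. Let $\rho_{\max}$ be the largest expected total reward. An option $j$ is \emph{idle} if it has no conflicts, $\beta_j=0$, and row and column $j$ of $B$ vanish.

Given $\eta>0$, we associate with the game the instance of Section~\ref{sec:family} in which $C$ is $\eta$ times the adjacency matrix of the conflict graph, $\lambda_j=1+j\eta$, and $\kappa=\eta^{14}$.

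\begin{proposition}[Embedding]
\label{prop:embed}
Let $d$ exceed an absolute constant. Suppose that at least $d/2$ options are idle, $H\le d$, $\eta\le d^{-4}$, and $\alpha^{d/2}\le\eta^{15}$. Then
$$J^*=J_\circ-2\kappa\rho_{\max}+O(\kappa d^3\eta).$$
Moreover, every policy $\pi$ with finite cost induces a strategy whose expected reward $\rho_\pi$ satisfies $J_\pi\ge J_\circ-2\kappa\rho_\pi-O(\kappa d^3\eta)$. Until it stops, this strategy picks the index $j_k$ of the entry of $u_k$ with the largest magnitude, and its outcome is $\xi_k=s_kw_k/\sqrt2$, where $s_k$ is the sign of that entry.
\end{proposition}

The proof is in Appendix~\ref{app:embed}, and we summarize it here. While the defect is tiny, each input is close to a signed coordinate vector, and the coordinates used form a legal play. The middle term in Prop.~\ref{prop:id}(a) is then, with the best sign, approximately $-2\kappa$ times the reward. Once the defect ceases to be tiny, it costs more than that term can ever return.

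\subsection{Encoding an Interactive Proof}
\label{sec:ip}

Let $\Phi(a_1,r_1,\dots,a_N,r_N)$ be a Boolean circuit with gates of fan-in at most two, inputs in $\{\pm1\}$, and output in $\{0,1\}$. Define
\begin{equation}
\val(\Phi)=\max_{a_1}E_{r_1}\cdots\max_{a_N}E_{r_N}\Phi,
\label{eq:val}
\end{equation}
where the $r_t$ are fair signs. This is a game against nature~\cite{Pap}. We encode it with the consistency graph of~\cite{FGLSS}, and add rewards that enforce the order of the moves.

We form $S$ \emph{groups} of variables. Group $1$ is $\{a_1\}$, group $t$ is $\{r_{t-1},a_t\}$ for $2\le t\le N$, and group $N+1$ is $\{r_N\}$. The options of these groups are all assignments to their variables. Each remaining group consists of the wires of one gate. Its options are the assignments that respect the gate and, for the last gate, have output $1$. Two options conflict if they disagree on a variable. Thus each group has at most four options, and at most one of them can be picked.

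All these options have $\beta_j=1$. For $t\le N$, an option $i$ of group $t$, and an option $j$ of group $t+1$, let $B_{ji}$ be the value that $j$ assigns to $r_t$. The other entries of $B$ are zero. Idle options may be added.

Let $k_t$ be the time at which an option of group $t$ is picked, with $k_t=\infty$ if none is. Let $\zeta_t$ be the outcome observed at that time. A play is \emph{winning} if the times $k_t$ fill $\{0,\dots,S-1\}$, $k_1<\dots<k_{N+1}$, and the options picked have $r_t=\sgn\zeta_t$ for all $t\le N$. By Assumption~\ref{ass:w}, there is $c_w\ge1$ with $\Pr\{|\xi_0|<\tau\}\le c_w\tau$ for all $\tau>0$. Define
$$\rho^*=\sum_{k=0}^{S-1}\alpha^k+E\{|\xi_0|\}\sum_{k=1}^N\alpha^k,\qquad \Gamma=\frac{\alpha^S(1-\alpha)}{48c_wN}.$$

\begin{lemma}
\label{lem:game}
The selection game built from $\Phi$ has the following properties.
\begin{itemize}
\item[(a)] If $\val(\Phi)=1$, some strategy has expected reward $\rho^*$.
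\item[(b)] No strategy wins with probability greater than $\val(\Phi)$.
\item[(c)] A strategy that wins with probability at most $2/3$ has expected reward at most $\rho^*-\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Visit the groups in order. Take $r_t=\sgn\zeta_t$, choose $a_t$ optimally in Eq.~\eqref{eq:val}, and give the wires their correct values. Before discounting, group $t+1$ pays $1+|\zeta_t|$ for $1\le t\le N$, and every other group pays $1$.

(b) The sign of $\zeta_t$ is fair and independent of the play up to and including the choice of $a_t$. Consider the value of the game~\eqref{eq:val} at the position $(a_1,\sgn\zeta_1,\dots,a_t,\sgn\zeta_t)$ reached so far, replaced by zero once one of the first $N$ groups is visited out of order. This is a nonnegative supermartingale that starts at $\val(\Phi)$. It ends at $1$ on a winning play, because the options picked then describe an accepting computation.

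(c) The times $k_t$ that are finite are distinct. Group $t+1$ pays at most $1+|\zeta_t|$ if $k_{t+1}>k_t$, and $1$ otherwise. Hence the total reward is at most
$$\bar\rho=\sum_{k=0}^{S-1}\alpha^k+\sum_{t\le N,\ k_t<\infty}\alpha^{k_t+1}|\zeta_t| .$$
Since the event $\{k_t=k\}$ is independent of $\xi_k$, we have $E\{\bar\rho\}\le\rho^*$.

A play that is not winning falls short of $\bar\rho$ in one of three ways. If the times do not fill $\{0,\dots,S-1\}$, it loses at least $\alpha^{S-1}(1-\alpha)$ in the first sum. If they do but $k_{t+1}<k_t$ for some $t\le N$, it loses at least $\alpha^S|\zeta_t|$. Otherwise some $r_t$ has the wrong sign, and it loses at least $2\alpha^S\min\{1,|\zeta_t|\}$.

Let $\tau=1/(12c_wN)$. The probability that some observed $\zeta_t$ with $t\le N$ has $|\zeta_t|<\tau$ is at most $1/12$. So the loss is at least $\alpha^S(1-\alpha)\tau$ with probability at least $1/3-1/12=1/4$.
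\end{proof}

\subsection{Consequences for Costs and Policies}

\begin{proposition}[Hardness at High Accuracy]
\label{prop:pspace}
The following statements hold, even for instances with $\chi\le40$.
\begin{itemize}
\item[(a)] For every $c>0$, computing an $n^{-c}$-approximation for instances with $H\le n$ is PSPACE-complete.
\item[(b)] For every fixed rational $\alpha\in(0,1)$, computing a $2^{-n}$-approximation is PSPACE-complete.
\item[(c)] For every fixed rational $\alpha\in(0,1)$, no algorithm computes $\epsilon$-approximations in time polynomial in $L$ and $1/\epsilon$, unless $\mathrm{FPT}=\mathrm W[1]$. The same holds for $n^{-c}$-approximations in time polynomial in $L$.
\end{itemize}
\end{proposition}

\begin{proof}
The space bounds follow from Prop.~\ref{prop:space}. For hardness, let $\Phi$ be a circuit as in Prop.~\ref{prop:cx}(b), enlarged if necessary so that $S$ is large. Let $\alpha$ satisfy $H\le S$. Add idle options until $d=S^2$, and set $\eta=\alpha^SS^{-9}$.

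At most $4S$ options are not idle, and $\alpha^S\le1/e$ gives $\alpha^{d/2}\le\eta^{15}$ for large $S$. So Prop.~\ref{prop:embed} applies. Its error is $O(\kappa\alpha^SS^{-3})$, which is at most $\kappa\Gamma/4$ for large $S$, because $\Gamma\ge\alpha^S/(48c_wS^2)$. By Lemma~\ref{lem:game},
\begin{align}
\val(\Phi)=1&\quad\text{implies}\quad J^*\le J_\circ-2\kappa\rho^*+\kappa\Gamma/4,\label{eq:yes}\\
\val(\Phi)\le1/2&\quad\text{implies}\quad J^*\ge J_\circ-2\kappa\rho^*+7\kappa\Gamma/4.\notag
\end{align}
The right sides can be computed to polynomially many bits. An additive error of $\kappa\Gamma/2$ separates the cases. By Eq.~\eqref{eq:size}, so does the relative error $\epsilon_1=\alpha\kappa\Gamma/(54d)$.

(a) Take $\alpha=1-1/S$. Then $1/\epsilon_1$ is polynomial in $S$, and we pad the instance until $n^{-c}\le\epsilon_1$.

(b) For fixed $\alpha$, $\log(1/\epsilon_1)$ grows linearly in $S$. Since $n=2S^2$, we have $2^{-n}\le\epsilon_1$ for large $S$.

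(c) Consider a graph with a large number $N$ of vertices, and an integer $r\le N$. Let its vertices be options with $\beta_j=1$, let its edges be the conflicts, and set $B=0$. Add idle options until $d=N^2$, and take $\eta=\alpha^rd^{-4}$. If the largest independent set has size $r^*$, then $\rho_{\max}=\sum_{k<r^*}\alpha^k$. Prop.~\ref{prop:embed} applies with error $O(\kappa\alpha^r/d)$, while the cases $r^*\ge r$ and $r^*<r$ differ by at least $2\kappa\alpha^{r-1}$ in the main term. They are thus separated at an accuracy with $1/\epsilon\le\alpha^{-15r}N^{O(1)}$. An algorithm as in the statement would make independent set fixed-parameter tractable; cf.\ Prop.~\ref{prop:cx}(c). Padding gives the second claim.
\end{proof}

Part (b) covers the setting of the numerical example in~\cite{WLH}, with $\alpha=1/2$ and $w_k=\pm1$, once the dimension is allowed to grow. There, $n+1$ iterations of VI from zero reach relative accuracy $2^{-n}$. The obstacle is the evaluation of these iterates, even at a single belief.

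One might still hope to pay a large cost off line and obtain a compact controller. Our last result rules this out under a standard hypothesis, in the spirit of a similar observation in~\cite{PT}. Recall that MA is the class of problems with short proofs that can be checked in randomized polynomial time.

\begin{proposition}[No Compact Near-Optimal Policies]
Let the innovations be Gaussian, and fix $c>0$. Suppose that every instance with $H\le n$ has a policy with $J_\pi\le(1+n^{-c})J^*$ whose first $n$ inputs are produced by Boolean circuits of size polynomial in $L$. The circuits read fixed-point roundings of the past observations and write fixed-point inputs. Then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{proposition}

\begin{proof}
Take the instance in Prop.~\ref{prop:pspace}(a), and let the circuits serve as the proof. The verifier simulates $S$ steps. From the first $d$ coordinates of the inputs, it reads off $j_k$ and $\sgn\xi_k$ as in Prop.~\ref{prop:embed}. It accepts if they form a legal winning play.

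The verifier needs only the rounded observations and the signs of $y_k-u_k'm_k$. Since $y_k$ has a conditional density bounded by one, sampling $\theta$ and $e_k$ to polynomially many bits reproduces these quantities except with probability $1/100$.

If $\val(\Phi)=1$, then Eq.~\eqref{eq:yes}, the bound $J_\pi\le J^*+\kappa\Gamma/2$, and Prop.~\ref{prop:embed} give $\rho_\pi\ge\rho^*-\Gamma/2$. By Lemma~\ref{lem:game}(c), the play is winning with probability greater than $2/3$. If $\val(\Phi)\le1/2$, any circuits define a strategy, which stops before its first illegal pick. By Lemma~\ref{lem:game}(b), it wins with probability at most $1/2$. Repetition amplifies this gap.
\end{proof}

\section{Concluding Remarks}
\label{sec:con}

For the regression~\eqref{eq:io} with the cost~\eqref{eq:loss}, a large parameter dimension is not by itself an obstacle to approximation. At a fixed discount factor and accuracy, a near-optimal policy can be found in polynomial time. The problem becomes hard when either the horizon or the required accuracy grows with the dimension. This happens without plant dynamics or input constraints: the reductions use only that each time step provides one scalar measurement, and that the price of the next measurement depends on the estimate.

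The results concern worst-case complexity, and we have not optimized the constants. The function $\varphi$ in Prop.~\ref{prop:ptas} is very large, and the constant $\epsilon_0$ in Prop.~\ref{prop:np} is very small. Nothing here prevents a simple heuristic from working well on typical data.

Several questions remain. We do not know whether the factor $\log\chi$ can be removed from Prop.~\ref{prop:kernel}, or whether approximation at a fixed accuracy with $H\le n$ is any harder than NP. Our lower bounds also do not cover the case $K=R=I$, in which the input tracks the parameter itself.

\appendix

\section{Results from the Literature}
\label{app:known}

The first result is due to Grigoriev and Pasechnik~\cite[Theorem~1.2]{GP}.

\begin{proposition}
\label{prop:gp}
Let $Q:\Re^N\mapsto\Re^k$ have polynomial components of degree at most two, and let $p$ be a polynomial of degree at most $r$ in $k$ variables. Suppose that all coefficients are integers of bit length at most $\tau$. Then a finite set of algebraic points of $\{X\mid p(Q(X))=0\}$ that meets each of its connected components can be computed with $(rN)^{O(k)}$ arithmetic operations on integers of bit length $(rN)^{O(k)}\tau$.
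\end{proposition}

The second is Kazhdan's property~(T) for $SL_3(\mathbb Z)$, applied to the orthogonal complement of the invariant vectors; see~\cite{BHV}. An elementary generator is the identity matrix with one off-diagonal entry changed to $1$.

\begin{proposition}
\label{prop:T}
There is a constant $c_K$ with the following property. In every finite-dimensional orthogonal representation of $SL_3(\mathbb Z)$, a vector that is moved by at most $\delta$ by each of the six elementary generators is within $c_K\delta$ of the subspace of invariant vectors.
\end{proposition}

Finally, we use three standard hardness results.

\begin{proposition}
\label{prop:cx}
The following statements hold.
\begin{itemize}
\item[(a)] For some constant $c_1>0$, it is NP-hard to distinguish $5$-regular graphs that are $3$-colorable from those in which every $3$-coloring leaves at least a fraction $c_1$ of the edges monochromatic~\cite{FHKS}.
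\item[(b)] It is PSPACE-hard to distinguish circuits with $\val(\Phi)=1$ from those with $\val(\Phi)\le1/2$. This restates Shamir's interactive proof for PSPACE~\cite{Sha}, which has public coins and perfect completeness.
\item[(c)] Deciding whether a graph has an independent set of size $r$ is $\mathrm W[1]$-hard with parameter $r$~\cite{DF}.
\end{itemize}
\end{proposition}

\section{Proof of Lemma~\ref{lem:color}}
\label{app:color}

We first find the matrices that commute with the action of $SL_3(\mathbb Z)$ on $\Re^h$. A linear map from $\mathcal H_{\bar v}$ to $\mathcal H_v$ is given by a unique kernel on the product of the two planes with zero row and column sums. The map commutes with the action exactly when this kernel is invariant.

Let $v\ne\bar v$. Elementary matrices generate $SL_3(\mathbb F_p)$, so by the Chinese remainder theorem $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_{p_v})\times SL_3(\mathbb F_{p_{\bar v}})$. It is therefore transitive on the product of the planes. An invariant kernel is then constant, and hence zero. For $v=\bar v$, the action on the plane is doubly transitive. An invariant kernel is then constant on and off the diagonal, and gives a multiple of the identity on $\mathcal H_v$. Thus the commuting matrices are exactly those that are scalar on each $\mathcal H_v$.

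Next we pass from the probes to $h$ by $h$ matrices. For a block label $a$, let $V_a$ be the corresponding $h$ columns of $V$. They span an eigenspace of $A$, and
$$V_a'V_a=I,\qquad V_a'V_{\bar a}=\bar C_{a\bar a}/42\quad(a\ne\bar a).$$
Let $f_1,\dots,f_k$ be as in Prop.~\ref{prop:id}(b). By Lemma~\ref{lem:eig} with $\Delta=1/24$, we can assign a label to each $f_i$ so that the squared distances to the assigned eigenspaces sum to $O(\delta h)$. Let $Q_a$ be the orthogonal projection onto the span of the $f_i$ with label $a$, and set $Z_a=V_a'Q_aV_a$. Then
$$0\preceq Z_a\preceq I,\qquad \|Q_a-V_aZ_aV_a'\|_F=O(\sqrt{\delta h}),\qquad \sum_a\tr(Z_a)\ge8h-O(\delta h).$$
We substitute the middle estimate into $Q_a^2=Q_a$ and $Q_aQ_{\bar a}=0$. Multiplying by $V_a'$ on the left, and by $V_a$ or $V_{\bar a}$ on the right, gives
\begin{equation}
\|Z_a^2-Z_a\|_F=O(\sqrt{\delta h}),\qquad \|Z_a\bar C_{a\bar a}Z_{\bar a}\|_F=O(\sqrt{\delta h}).
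\label{eq:rel}
\end{equation}

Let $\Sigma_i=\sum_cZ_{(i,c)}$. Since $\bar C_{(i,c),(i,\bar c)}=I$, Eq.~\eqref{eq:rel} gives $\|\Sigma_i^2-\Sigma_i\|_F=O(\sqrt{\delta h})$. Using $|\tr(X)|\le\sqrt h\|X\|_F$, we obtain
$$\sum_{i=0}^7\|I-\Sigma_i\|_F^2=8h-\sum_a\tr(Z_a)+\sum_{i=0}^7\tr(\Sigma_i^2-\Sigma_i)=O(\sqrt\delta\,h).$$
Write $X\approx Y$ for $\|X-Y\|_F^2=O(\sqrt\delta\,h)$. This relation is preserved under boundedly many additions, and under multiplication by matrices of bounded norm. We have shown that $\Sigma_i\approx I$.

Suppose that copies $i$ and $j$ have $\bar C_{(i,c),(j,\bar c)}=U$ for all $c\ne\bar c$. By Eq.~\eqref{eq:rel},
$$Z_{(i,c)}U\approx Z_{(i,c)}U\Sigma_j\approx Z_{(i,c)}UZ_{(j,c)}\approx\Sigma_iUZ_{(j,c)}\approx UZ_{(j,c)} .$$
The pairs $(0,j)$ give $Z_{(0,c)}\approx Z_{(j,c)}$. The pairs $(1,j)$ then give $U_jZ_{(0,c)}U_j'\approx Z_{(0,c)}$ for $j=2,\dots,7$.

We now apply Prop.~\ref{prop:T} to the action by conjugation on $h$ by $h$ matrices with the Frobenius norm. It shows that $Z_{(0,c)}\approx\hat Z_c$, where $\hat Z_c$ is the projection of $Z_{(0,c)}$ onto the commuting matrices. On $\mathcal H_v$, the matrix $\hat Z_c$ is a scalar $t_{vc}$. This scalar is the average diagonal entry of the corresponding block of $Z_{(0,c)}$, so it lies in $[0,1]$.

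We have $\sum_c\hat Z_c\approx I$. Equation~\eqref{eq:rel} for the block $\bar C_{(0,c),(1,c)}=M$ also gives $\hat Z_cM\hat Z_c\approx0$. Since $h_v\ge h/(4N)$, these relations yield
$$\sum_v\Big(1-\sum_ct_{vc}\Big)^2=O(\sqrt\delta N),\qquad \sum_{\text{edges }\{v,\bar v\}}\ \sum_ct_{vc}^2t_{\bar vc}^2=O(\sqrt\delta N).$$
Give each vertex a color $c$ that maximizes $t_{vc}$. By the first estimate, only $O(\sqrt\delta N)$ vertices have a maximum below $1/6$, and each of them meets five edges. Every other monochromatic edge contributes at least $6^{-4}$ to the second sum. \qed

\section{Proof of Prop.~\ref{prop:embed}}
\label{app:embed}

Let $\mathbf e_j$ be the $j$th coordinate vector. For a set $\mathcal S$ of options, let $I_{\mathcal S}=\sum_{j\in\mathcal S}\mathbf e_j\mathbf e_j'$. Matrix errors are measured in the induced norm. Each of $V$, $\Lambda$, $A$, and $R_A$ equals $I+O(d\eta)$. By Eq.~\eqref{eq:basic} and $H\le d$, every policy satisfies
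\begin{equation}
E\Big\{\sum_k\alpha^k\|\beta+Bm_k\|_{R_A}^2\Big\}=O(d^2).
\label{eq:mom}
\end{equation}

\subsection{Inputs with Small Defect}

Let $\sigma$ be the first $k$ with $D_{k+1}>\eta^6$. By Prop.~\ref{prop:id}(b), $\sigma\le d$. Whether $\sigma=k$ is determined by $u_0,\dots,u_k$, before $w_k$ is observed.

Fix $k\le\sigma$. We apply Lemma~\ref{lem:eig}, with $\Delta=\eta$ and $\delta\le\eta^3$, to each term of $D_k$. Each $f_i$ is within $O(\eta^2)$ of some $\pm v_j$, and $t_i=1/\lambda_j+O(\eta^3)$. The $f_i$ are orthogonal, so the matched vectors $v_j$ have inner products $O(\eta^2)$. The inner product of two columns of $V$ is $1$, $\eta$, or $0$. Hence the matched options form a conflict-free set $\mathcal S_k$ of size $k$, and
$$X_k=V\Lambda^{-1}I_{\mathcal S_k}V+O(d\eta^2)=I_{\mathcal S_k}+O(d\eta).$$

For $k<\sigma$, it follows that $u_ku_k'=I_{\mathcal S_{k+1}}-I_{\mathcal S_k}+O(d\eta)$. The left side has a nonnegative diagonal, so $\mathcal S_{k+1}=\mathcal S_k\cup\{j_k\}$ for some $j_k\notin\mathcal S_k$. Column $j_k$ of this equation gives $u_k=s_k\mathbf e_{j_k}+O(d\eta)$ with $s_k=\pm1$. Since $P_k=(I+I_{\mathcal S_k})^{-1}+O(d\eta)$, Eq.~\eqref{eq:dyn} gives $z_k=s_k\mathbf e_{j_k}/\sqrt2+O(d\eta)$. With $\xi_l=s_lw_l/\sqrt2$, we conclude that, for $k<\sigma$,
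\begin{equation}
u_k'R_A(\beta+Bm_k)=s_k\Big(\beta_{j_k}+\sum_{l<k}B_{j_kj_l}\xi_l\Big)+O(d\eta)\Big(\sqrt d+\sum_{l<k}|w_l|\Big).
\label{eq:cross}
\end{equation}
The error terms, summed over $k<d$, have expected magnitude $O(d^3\eta)$.

\subsection{Lower Bound}

Consider a policy with finite cost. By symmetry of $w_k$, the variable $\xi_k$ has the law of $w/\sqrt2$, conditionally on the past and on $u_k$. Hence picking $j_0,\dots,j_{\sigma-1}$ and then stopping is a strategy for the game. By Eq.~\eqref{eq:cross}, the middle terms of Prop.~\ref{prop:id}(a) with $k<\sigma$ contribute at least $-2\kappa\rho_\pi-O(\kappa d^3\eta)$.

For $k\ge\sigma$, we use
$$2\kappa u_k'R_A(\beta+Bm_k)\le\eta^7\|u_k\|_{R_A}^2+\kappa\eta^7\|\beta+Bm_k\|_{R_A}^2 ,$$
which holds because $\kappa=\eta^{14}$. By Eq.~\eqref{eq:mom}, the last term contributes $O(\kappa\eta^7d^2)$ in total. By Eq.~\eqref{eq:defect}, we have $\|u_k\|_{R_A}^2\le\tr(R_AX_{k+1})\le D_{k+1}+27d$. Since $1-\alpha-\eta^7\ge1/(2d)$ and all defects are nonnegative, on every path
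$$\sum_{k\ge\sigma}\alpha^k\Big((1-\alpha)D_{k+1}-\eta^7\|u_k\|_{R_A}^2\Big)\ge\alpha^\sigma\Big(\frac{\eta^6}{2d}-27d^2\eta^7\Big)\ge0,$$
provided $d\ge54$. The remaining terms in Prop.~\ref{prop:id}(a) are nonnegative. This proves $J_\pi\ge J_\circ-2\kappa\rho_\pi-O(\kappa d^3\eta)$.

\subsection{Upper Bound}

Take any strategy. When it stops, let it continue with unused idle options until it has picked at least $d/2$ options. This does not change its reward. When it picks $j_k$, apply $u_k=s_kv_{j_k}/\sqrt{\lambda_{j_k}}$, where the sign $s_k$ makes the main term in Eq.~\eqref{eq:cross} nonnegative. Return the outcome $\xi_k=s_kw_k/\sqrt2$ to the strategy. After the last pick, apply zero inputs.

By Prop.~\ref{prop:id}(c), the defects contribute at most $H\alpha^{d/2}\le\kappa d\eta$ to the cost. By Eq.~\eqref{eq:cross}, the middle terms contribute $-2\kappa$ times the expected reward, up to $O(\kappa d^3\eta)$. By Eq.~\eqref{eq:mom}, the last terms contribute $O(\kappa^2d^2)$. Optimizing over strategies completes the proof. \qed

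\section{Supplementary Proofs for Sections~\ref{sec:alg} and~\ref{sec:id}}
\label{app:supp}

\subsection{Proof of Lemma~\ref{lem:stab}}

Write $a_j=Kz_j$ and $\tilde a_j=\tilde K\tilde z_j$, and let
$$\mathcal E^2=E\Big\{\sum_{k<T}\alpha^k\Big\|u_k-b-\sum_{j<k}a_jw_j\Big\|_R^2\Big\}.$$
Define $\tilde{\mathcal E}$ in the same way. By Eq.~\eqref{eq:basic}, $\|a_j\|_R\le\sqrt\gamma$ and $\|\tilde a_j\|_R\le\sqrt{2\gamma}$. Hence
$$a_jw_j-\tilde a_j\tilde w_j=(a_j-\tilde a_j)w_j+\tilde a_j(w_j-\tilde w_j)$$
has root mean square $R$-norm at most $3\delta\sqrt\gamma$. The triangle inequality gives $|\mathcal E-\tilde{\mathcal E}|\le3T\delta\sqrt{H\gamma}$.

If $\min\{F(\pi),\tilde F(\pi)\}\le\gamma$, then $\min\{\mathcal E,\tilde{\mathcal E}\}\le\sqrt{3H\gamma}$, again by Eq.~\eqref{eq:basic}. With $T\delta\le1$, this yields $|\mathcal E^2-\tilde{\mathcal E}^2|\le20TH\delta\gamma$. Also $\big|\|a_j\|_R^2-\|\tilde a_j\|_R^2\big|\le3\delta\gamma$, so the remaining terms of $F$ and $\tilde F$ differ by at most $3TH\delta\gamma$. Since $H\le T$, the first claim follows.

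Observing both innovation sequences changes neither infimum, because a controller can generate either sequence causally from the other with its seed. Both infima may be restricted to policies with nonpositive value. The second claim thus follows from the first. \qed

\subsection{Proof of Prop.~\ref{prop:space}}

Let $p$ denote a polynomial in $L$, $H$, and $\log(1/\epsilon)$ that may grow from line to line. Consider the quantized problem of Section~\ref{sec:stab}. Each of the $q\le2^p$ values of $\tilde w$ can be computed from its index in space $p$.

A table with $\tilde F\le0$ has $\tilde{\mathcal E}^2\le H\gamma$. Each entry is used with probability at least $q^{-T}$ and discounted by a factor of at least $\alpha^T$. Therefore all entries of such a table have norm at most $2^p$. With $U=(u_0,\dots,u_{k-1})$, we have
$$P_k=P_0-P_0U(I+U'P_0U)^{-1}U'P_0 .$$
The inverse has norm at most one, and the denominator of $z_k$ is at least one. So on inputs of this size, the cost along a path is Lipschitz with constant $2^p$.

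We may thus restrict the inputs to a bounded grid of spacing $2^{-p}$, with an error of at most $\epsilon\gamma$. The resulting value is obtained by $T$ alternations of a minimum over the grid and an average over $q$ outcomes. A depth-first evaluation to $p$ bits stores one path and one partial result per level, which takes polynomial space. Equation~\eqref{eq:trunc} completes the proof. \qed

The same bounds hold uniformly for the priors $P_0+tI$ with $t\in[0,1]$, and the cost along a path is also Lipschitz in $t$ with constant $2^p$. Taking $t=2^{-p}$ for a large enough $p$ therefore changes $J^*$ by $O(\epsilon)J^*$. This justifies the footnote in Section~\ref{sec:family}.

\subsection{Proof of Lemma~\ref{lem:eig}}

If $\delta>1$, there is nothing to prove. Let $\delta\le1$ and $\phi=V^{-1}f$. Since $\frac12I\preceq V^2\preceq\frac32I$,
$$\|\phi\|^2\ge\tfrac23,\qquad \|(I-t\Lambda)\phi\|^2\le2\delta^2(1+t).$$
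Let $\lambda$ be an eigenvalue that minimizes $|1-t\lambda|$. Then $|1-t\lambda|^2\le3\delta^2(1+t)$. As $\lambda\ge1$, this forces $t\le6$. Hence $|t-1/\lambda|\le|1-t\lambda|\le5\delta$.

Every other eigenvalue $\bar\lambda$ satisfies
$$\Delta\le|\lambda-\bar\lambda|=|\lambda(1-t\bar\lambda)-\bar\lambda(1-t\lambda)|\le4|1-t\bar\lambda| .$$
So the part of $\phi$ on coordinates with $\lambda_j\ne\lambda$ has norm at most $4\sqrt{14}\,\delta/\Delta$. Multiplying by $V$ shows that $f$ is within $4\sqrt{21}\,\delta/\Delta\le20\delta/\Delta$ of the eigenspace of $\lambda$. \qed

\begin{thebibliography}{YWRS20}

\bibitem[Bar93]{Bar} A.~I. Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete \& Computational Geometry} 10, 1993.

\bibitem[BHV08]{BHV} B. Bekka, P. de la Harpe, and A. Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.

\bibitem[Bla53]{Bla} D. Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 1953.

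\bibitem[BS78]{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem[DF95]{DF} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science} 141, 1995.

\bibitem[EK88]{EK} D. Easley and N.~M. Kiefer. Controlling a stochastic process with unknown parameters. \emph{Econometrica} 56, 1988.

\bibitem[Fel60]{Fel} A.~A. Feldbaum. Dual control theory, I--IV. \emph{Automation and Remote Control} 21--22, 1960--1961.

\bibitem[FGL+96]{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM} 43, 1996.

\bibitem[FHKS02]{FHKS} U. Feige, M.~M. Halld\'orsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. \emph{SIAM Journal on Computing} 32, 2002.

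\bibitem[GP05]{GP} D. Grigoriev and D.~V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. \emph{Computational Complexity} 14, 2005. arXiv:cs/0403008.

\bibitem[Har08]{Har} A.~W. Harrow. Quantum expanders from any classical Cayley graph expander. \emph{Quantum Information and Computation} 8, 2008.

\bibitem[HLS06]{HLS} J. Han, T.~L. Lai, and V. Spivakovsky. Approximate policy optimization and adaptive control in regression models. \emph{Computational Economics} 27, 2006.

\bibitem[KMN02]{KMN} M. Kearns, Y. Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49, 2002.

\bibitem[KN89]{KN} N.~M. Kiefer and Y. Nyarko. Optimal control of an unknown linear process with learning. \emph{International Economic Review} 30, 1989.

\bibitem[LB99]{LB} M.~S. Lobo and S. Boyd. Policies for simultaneous estimation and optimization. \emph{Proceedings of the American Control Conference}, 1999.

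\bibitem[Lov79]{Lov} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory} 25, 1979.

\bibitem[LZ08]{LZ} A. Lubotzky and E. Zelmanov. Dimension expanders. \emph{Journal of Algebra} 319, 2008.

\bibitem[Pap85]{Pap} C.~H. Papadimitriou. Games against nature. \emph{Journal of Computer and System Sciences} 31, 1985.

\bibitem[Pre72]{Pre} E.~C. Prescott. The multi-period control problem under uncertainty. \emph{Econometrica} 40, 1972.

\bibitem[PT87]{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research} 12, 1987.

\bibitem[SCJ+25]{SCJFD} Y. Sattar, S. Choi, Y. Jedra, M. Fazel, and S. Dean. Sub-optimality of the separation principle for quadratic control from bilinear observations. arXiv:2504.11555, 2025.

\bibitem[SCW+17]{SCWTM} A. Spantini, T. Cui, K. Willcox, L. Tenorio, and Y. Marzouk. Goal-oriented optimal approximations of Bayesian linear inverse problems. \emph{SIAM Journal on Scientific Computing} 39, 2017.

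\bibitem[Sha92]{Sha} A. Shamir. IP = PSPACE. \emph{Journal of the ACM} 39, 1992.

\bibitem[TCPJ18]{TCPJ} V. Tzoumas, L. Carlone, G.~J. Pappas, and A. Jadbabaie. LQG control and sensing co-design. arXiv:1802.08376, 2018.

\bibitem[Wie00]{Wie} V. Wieland. Learning by doing and the value of optimal experimentation. \emph{Journal of Economic Dynamics and Control} 24, 2000.

\bibitem[WJH26]{WJH} Y. Wang, Y. Ju, and H. Hjalmarsson. Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034, 2026.

\bibitem[WLH26]{WLH} Y. Wang, Y. Li, and H. Hjalmarsson. Dynamic programming for a linear-Gaussian dual control problem. arXiv:2610.18630, 2026.

\bibitem[YWRS20]{YWRS} L. Ye, N. Woodford, S. Roy, and S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. arXiv:2003.11951, 2020.

\end{thebibliography}

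\end{document}
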